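# The Size of Shallow Operator Networks over Long Times: Two Dichotomies and an Application to the Forced Pendulum

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Chen showed that networks with one hidden layer can approximate the whole output of a dynamical system on a fixed time interval. We ask how the size of such a network must grow with the length $T$ of the interval, for bounded Lipschitz inputs and uniform error. We prove three results. (1) For a reversible $C^1$ system with bounded output and suitably bounded derivatives, polynomial size suffices if the output is a function of time and of the state of the *linearized* system. Otherwise exponential size is necessary, for some input bound and some error. (2) For a minimal bilinear system whose transition matrices have all their eigenvalues on the unit circle, polynomial size suffices if its Lie algebra is *solvable*. Otherwise the size at small fixed error lies between $e^{cT}$ and $e^{CT\log T}$. (3) For the pendulum $\ddot\theta+\sin\theta=u$ with output $\sin\theta$ and input bound greater than one, the size at small fixed error is $\exp(\exp(T/7+O(\log T)))$. The lower bounds allow any locally bounded Borel activation, any weights and any sensors. The upper bounds hold for ReLU, bounded Borel sigmoidal and smooth non-polynomial activations.

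**Key words:** Operator approximation, neural networks, dynamical systems, ridge functions, solvable Lie algebra, lower bounds.

## 1 Introduction

Networks with one hidden layer and a continuous non-polynomial activation are dense among continuous functions on compact subsets of $\mathbf R^n$ [1], [2]. Sandberg [3] treated functionals. Chen and Chen [4] then treated operators, and concluded that a network can reproduce the entire output of a dynamical system and so identify it. Their architecture is the ancestor of DeepONet [5].

The theorem of [4] does not say how large the network is. Later estimates mostly keep the domain fixed and let the error tend to zero. The lower bounds of [6]–[8] concern the worst member of a class of operators. Operators defined by smooth differential equations, on the other hand, admit deep networks with algebraic rates [9], [10]. The forced pendulum is a standard example of such a tractable operator [5], [9].

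A dynamical system has a second parameter, the time $T$ over which it is to be modelled. For time-invariant systems with fading memory this parameter is harmless, since one approximant of fixed size serves for all times [11], [12]. But many basic systems never forget: a rotating body, a vehicle, a closed quantum system. This leaves three questions. (1) Which nonlinear systems with permanent memory have small networks? (2) Can the answer be read from the algebraic structure of the equations? (3) What is the actual size for a concrete mechanical system? We answer the first for reversible systems, the second for neutral bilinear systems, and the third for the pendulum. Each answer concerns an individual system rather than the worst case in a class.

Exponential lower bounds for one hidden layer are known for specially constructed functions of many variables [13]–[15]. Solvability governs the integration of linear equations by quadratures [16] and the circuit complexity of group products [17]. It has recently been used to study the depth of state-space sequence models [18], [19]. We know of no earlier classification of dynamical systems by the growth in $T$ of the networks of [4].

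Our lower bounds convert a sum of ridge functions into a matrix of low rank, without any condition on the weights (Lemma 1). This starts from the classical fact that the derivatives of a ridge function are tensors of rank one; see [20]. Three further ideas are borrowed. The computation of a product of two bits by a commutator comes from [17]. Lemma 2 is a version of rank bounds of Razborov [21] and Sherstov [22], and we include a short proof. The fourth-moment estimate in Section 4 is the usual box-norm method, applied to interleaved group products in [23].

Section 2 fixes the notation. Section 3 treats reversible systems and contains the general lemmas. Section 4 treats bilinear systems, and Section 5 the pendulum.

## 2 Notations and Definitions

We consider systems

$$\dot x=f(x,u),\qquad x(0)=x_0\in\mathbf R^n,\qquad y=h(x)\in\mathbf R. \tag{1}$$

An *input* of length $t$ is a bounded measurable function $u:[0,t]\to\mathbf R^p$. A *pulse* is a Lipschitz input that vanishes at both ends. We use the following notation.

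$y_u$: the output produced by $u$.

$\Phi_u$: the map from initial state to final state under $u$. In particular $\Phi_0$ belongs to the zero input, whose length will be clear from the context.

$V_T(M)$: the compact subset of $C([0,T];\mathbf R^p)$ consisting of inputs whose maximum norm and Lipschitz constant are at most $M$. We always take $T\ge1$.

$C,c$: positive constants that may change from line to line and never depend on $T$.

**Definition 1.** An *operator network* with activation $g$ is, as in [4], an expression

$$\sum_k\sum_i c_{ik}\,g\Big(\sum_j w_{ijk}\cdot u(t_j)+b_{ik}\Big)\,g(\omega_kt+b_k).$$

Its size is the number of neurons plus the number of sensors $t_j$. We write $S_g(T,\epsilon,M)$ for the least size of a network that is within $\epsilon$ of $y_u(t)$ for all $u\in V_T(M)$ and $t\in[0,T]$. □

**Definition 2.** A *ridge function* is a locally bounded Borel function of one real linear functional. We write $N(T,\epsilon,M)$ for the least $N\ge1$ such that, for each $t\le T$, the functional $u\mapsto y_u(t)$ is within $\epsilon$ on $V_T(M)$ of a sum of $N$ ridge functions. □

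Thus $N\le S_g$ for every locally bounded Borel $g$. We prove lower bounds for $N$ and upper bounds for $S_g$.

**Definition 3.** A locally bounded Borel function $g$ is a *polynomial Tauber-Wiener function*, written $g\in(PTW)$, if the following holds for some $C$. For $0<\delta<1$, every 1-Lipschitz function $[-1,1]\to[-1,1]$ is uniformly within $\delta$ of a sum of at most $C\delta^{-C}$ terms $c_ig(\lambda_is+b_i)$. □

This class contains ReLU (by linear interpolation), bounded Borel sigmoidal functions (by the staircase construction in [4]), and non-polynomial $C^\infty$ functions (by a theorem of Mhaskar; see [24]).

**Definition 4.** System (1) is *regular* if $f$ and $h$ are $C^1$, the functions $h$, $\nabla h$ and $\partial_uf$ are bounded, and $\partial_xf$ is bounded whenever $u$ stays in a bounded set.

It is *reversible* if there is a set $\Omega\ni x_0$, mapped onto itself by every $\Phi_u$, with this property: for every pulse $v$ of integer length there is a pulse $v'$ of integer length such that $\Phi_{v'}\Phi_v$ is the identity on $\Omega$. □

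For a regular system each $\Phi_u$ is a $C^1$ diffeomorphism. Gronwall's inequality gives

$$\operatorname{Lip}(\Phi_u^{\pm1})\le C,\qquad \sup_x|\Phi_{u+v}^{\pm1}(x)-\Phi_u^{\pm1}(x)|\le C\|v\|_{L^1}, \tag{2}$$

where $C$ depends only on the system and on bounds for the length and maximum norm of $u$. If $\bar x$ is the trajectory with zero input, the *linearized state* $z_u$ is defined by

$$\dot z=\partial_xf(\bar x,0)z+\partial_uf(\bar x,0)u,\qquad z(0)=0.$$

**Definition 5.** A *bilinear system* has the form

$$\dot x=\Big(A_0+\sum_{i=1}^pu_iA_i\Big)x,\qquad y=h\cdot x, \tag{3}$$

so that each $\Phi_u$ is a matrix. It is *neutral* if all eigenvalues of all $\Phi_u$ have modulus one. It is *minimal* if the vectors $\Phi_ux_0$ span $\mathbf R^n$ and so do the vectors $\Phi_u^{\top}h$. Its *Lie algebra* is the one generated by $A_0,\dots,A_p$. □

## 3 Characteristics of Reversible Systems with Small Networks

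**Theorem 1** *For a regular reversible system the following are equivalent.*

*(a) For all $M,\epsilon>0$, $\ \liminf_{T\to\infty}T^{-1}\log N(T,\epsilon,M)=0$.*

*(b) There is $k$ such that, for each $t$, $y_u(t)$ is a function of $k$ linear functionals of $u$.*

*(c) There is a function $H$ such that $y_u(t)=H(t,z_u(t))$ for all $u$ and $t$.*

*(d) For all $g\in(PTW)$ and $M>0$ there is $C$ such that $S_g(T,\epsilon,M)\le(2T/\epsilon)^C$ for $0<\epsilon<1$.* □

**Corollary 1** *Let $\dot x=\sum_iu_if_i(x)$, $y=h(x)$, where $f_i$ and $h$ are bounded $C^1$ functions with bounded derivatives. If $y_u(t)$ is a function of $\int_0^tu$, then (d) holds. Otherwise there is $\epsilon>0$ such that, for every $M>0$, $N(T,\epsilon,M)\ge e^{cT}$ for some $c>0$ and all large $T$.* □

**Remark 1.** No growth between polynomial and exponential occurs in this class. Its only members with subexponential networks are linear systems followed by a memoryless nonlinearity, both possibly time-varying.

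**Remark 2.** Theorem 1 assumes neither controllability nor observability, and the dynamics may be chaotic. For smooth vector fields in Corollary 1, the single condition $[f_i,f_j]h(x_0)\ne0$ forces exponential size.

We need three lemmas. Vectors of parameters carry the maximum norm. Singular values of a matrix on $X\times Y$ are normalized so that their squares sum to the mean of the squared moduli of the entries.

**Lemma 1** *Let $X\subseteq\{0,1\}^{D_1}$, $Y\subseteq\{0,1\}^{D_2}$, $D=D_1+D_2$ and $0<\rho,\delta\le1$. Let $F:[-2,2]^D\to[-1,1]$ be within $\delta$ of a sum of $N$ ridge functions. Suppose that $|F(s)-F(v)|\le\delta$ whenever $v\in X\times Y$ and $|s-v|\le\rho$. Then the matrix $(F(\xi,\zeta))_{\xi\in X,\zeta\in Y}$ is entrywise within $4\delta$ of a real matrix of rank at most $7ND^2/(\rho\delta)$.* □

**Proof.** Put $L=\lceil2D/(\rho\delta)\rceil$ and take the Fejér kernel of period 4,

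$$k(s)=\frac1{4(L+1)}\,\frac{\sin^2((L+1)\pi s/4)}{\sin^2(\pi s/4)}.$$

For $e\in\{0,1\}$, $k(s-e)$ is a probability density on $[-2,2]$ with mass at most $2/(L\rho)$ outside $[e-\rho,e+\rho]$. Let $A(v)$ be the integral of the ridge sum against $\prod_jk(s_j-v_j)$. Then $|A(v)-F(v)|\le4\delta$. It suffices to show that one ridge function $g(w\cdot s)$ contributes rank at most $2LD+1$.

Let $\varphi(s)=\cos^{2L}(\pi s/4)$. This is a combination of the functions $e^{i\pi js/2}$, $|j|\le L$, in which no coefficient vanishes. By interpolation there are real polynomials $P_0,P_1$ of degree at most $2L$ such that

$$k(s-e)=P_e(d/ds)\varphi(s).$$

The derivatives of $\varphi$ of order less than $2L$ vanish at $\pm2$. For smooth $g$, integration by parts therefore gives

$$\int g(w\cdot s)\prod_jk(s_j-v_j)\,ds=\lambda\Big(\prod_jP_{v_j}(-w_j\tau)\Big), \tag{4}$$

where $\lambda$ is the linear functional on polynomials in $\tau$ defined by

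$$\lambda(\tau^r)=\int g^{(r)}(w\cdot s)\prod_j\varphi(s_j)\,ds.$$

On polynomials of degree at most $2LD$, $\lambda$ is a combination of the evaluations at $\tau=0,1,\dots,2LD$. Each evaluation turns the product in (4) into a function of $\xi$ times a function of $\zeta$. This proves the rank bound for smooth $g$.

For general $g$ and $w\neq0$, approximate $g$ locally in $L^1$ by smooth functions. The matrices converge, and the rank bound passes to the limit. For $w=0$ the matrix is constant. □

For even $m$ and $q\ge2$, let $X_{m,q}$ be the set of $m\times q$ arrays of zeros and ones. Let $Y_{m,q}$ consist of the arrays with exactly one 1 in each row, and put

$$\sigma(\xi,\zeta)=\sum_{j,l}\xi_{jl}\zeta_{jl}-m/2.$$

**Lemma 2** *For every $\delta>0$ there are $\kappa>0$ and $m_0$ such that the following holds for even $m\ge m_0$ and all $q\ge2$. Let $A$ be a real matrix on $X_{m,q}\times Y_{m,q}$ with $|A|\le2$. Suppose that every entry with $\sigma=1$ exceeds every entry with $\sigma=0$ by at least $\delta$, or that this holds for $-A$. Then $\operatorname{rank}A\ge q^{\kappa m}$.* □

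**Proof.** Assume the first alternative, and choose $(\xi,\zeta)$ uniformly. Then $\sigma+m/2$ is binomial with parameters $m$ and $1/2$. Its largest atom is $p_0=P(\sigma=0)\ge1/(m+1)$. Put $\phi(j)=E[A1_{\sigma=j}]/p_0$. Then $|\phi|\le2$, and for large $m$

$$\frac\delta2\le\phi(1)-\phi(0)=\frac1{2\pi p_0}\int_{-\pi}^{\pi}E[Ae^{i\omega\sigma}]\,(e^{-i\omega}-1)\,d\omega .$$

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Let $\omega_0\le\pi/2$, and let $\psi$ be the inverse Fourier transform of $\chi(\omega/\omega_0)$. Inserting the factor $\chi(\omega/\omega_0)$ in the integral gives $\sum_j\phi(j)(\psi(j-1)-\psi(j))$, whose modulus is at most $2\int|\psi'|=C\omega_0$. Choose $\omega_0$ so that this is at most $\delta/4$. Then some $\omega$ with $\omega_0\le|\omega|\le\pi$ satisfies

$$|E[Ae^{i\omega\sigma}]|\ge\frac{\delta}{8(m+1)}. \tag{5}$$

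Up to a unimodular factor, $e^{i\omega\sigma}$ is the $m$-th tensor power of the matrix $(e^{i\omega\xi_l})$, where $\xi\in\{0,1\}^q$ and $l\le q$. Put $s=\sin^2(\omega/2)$. Distinct columns of this matrix have mean inner product $1-s$. Its squared singular values are thus $1-s+s/q$, once, and $s/q$, repeated $q-1$ times. The latter have total mass at least $\mu=\frac12\sin^2(\omega_0/2)$.

In the tensor power, a squared singular value with at least $\mu m/2$ factors of the second kind is at most $q^{-\mu m/2}$. By Chernoff's bound, the others sum to at most $e^{-\mu m/8}$. If $A$ has rank $r$, von Neumann's trace inequality gives

$$|E[Ae^{i\omega\sigma}]|^2\le4\big(e^{-\mu m/8}+rq^{-\mu m/2}\big).$$

Together with (5), this proves the lemma with $\kappa=\mu/4$. □

For upper bounds, say that a functional has *cost* $Q\ge2$ if it is a sum of at most $Q$ terms $ce^{i\ell(u)}$. Here $|c|\le Q$, and $\ell$ is a real linear functional of norm at most $Q$ on $C([0,T];\mathbf R^p)$. Costs add under sums and multiply under products.

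**Lemma 3** *Let $V=V_T(M)$, $Q\ge2$ and $0<\delta,\eta<1$.*

1. *Suppose that $y_u$ is $Q$-Lipschitz in $t$ for all $u\in V$, and that for each $t$ it is within $\delta$ on $V$ of a functional of cost $Q$. Then $S_g(T,3\delta,M)\le(QT/\delta)^C$ for $g\in(PTW)$, where $C$ depends only on $g$, $M$ and $p$.*

2. *Let $\ell=(\ell_1,\dots,\ell_k)$ be linear functionals of norm at most $Q$ that map $V$ into $[-1,1]^k$. There are inputs $u_a\in V$ and functionals $B_a\ge0$ such that, on $V$,*
$$\sum_aB_a(u)=1,\qquad\sum_aB_a(u)\,|\ell(u)-\ell(u_a)|\le\eta .$$
*Their number and their costs are at most $(kQ/\eta)^{Ck}$, with $C$ absolute.* □

**Proof.** 1. Interpolate linearly in $t$ on a mesh of width at most $\delta/Q$, and take real parts. This approximates $y_u(t)$ within $2\delta$ by polynomially many terms $c\cos(\ell(u)+b)\chi(t)$, where $\chi$ is a hat function. Replace $u$ by its piecewise linear interpolant on a polynomially fine mesh, so that each $\ell$ uses only point values. Finally replace each cosine and each hat function by a sum from Definition 3, with polynomially small error. Here "polynomial" refers to $QT/\delta$.

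2. The function $r(s)=(1+\sin(\pi s/2))/2$ maps $[-1,1]$ onto $[0,1]$, and its inverse is Hölder continuous with exponent $1/2$. The functions

$$b_j=\binom Ljr^j(1-r)^{L-j},\qquad 0\le j\le L,$$

are nonnegative trigonometric polynomials of degree $L$ with sum 1. With $s_j=r^{-1}(j/L)$, the formula for the binomial variance gives $\sum_jb_j(s)|s-s_j|\le CL^{-1/4}$.

For $a\in\{0,\dots,L\}^k$ put $B_a=\prod_ib_{a_i}(\ell_i)$. Choose $u_a\in V$ with $\ell(u_a)$ nearest to $s_a=(s_{a_1},\dots,s_{a_k})$. Then $|\ell(u)-\ell(u_a)|\le2|\ell(u)-s_a|$, and $L=\lceil(Ck/\eta)^4\rceil$ suffices. □

**Proof of Theorem 1.** Clearly (c) implies (b), and (d) implies (a). We show that either (a) and (b) both fail, or (c) and (d) both hold. We may assume $|h|\le1$.

Let $\Gamma$ be the group of maps of $\Omega$ generated by the $\Phi_u$ with $u$ of integer length. Write $\gamma\equiv\gamma'$ if

$$h(\Phi_w\beta\gamma\alpha x_0)=h(\Phi_w\beta\gamma'\alpha x_0)$$

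for all $\alpha,\beta\in\Gamma$ and all inputs $w$ of any length. This equivalence relation respects multiplication in $\Gamma$.

Put $\Psi(v)=\Phi_0^{-1}\Phi_v$. This map is unchanged when zeros are appended to $v$, so it belongs to $\Gamma$ for every $v$. For inputs $a,b$ of equal length define

$$K(a,b)=\Psi(a)^{-1}\Psi(a+b)\Psi(b)^{-1}=\Phi_a^{-1}\Phi_{a+b}\Phi_b^{-1}\Phi_0 .$$

It measures the failure of superposition. It is the identity if $a=0$ or $b=0$.

*Case 1: some $K(a,b)\not\equiv\mathrm{id}$.* By reversibility, the maps of pulses of integer length form a group. By (2), every input involved in the inequality can be replaced by a pulse close to it in $L^1$. So there are pulses $a,b,v$ of integer length and a pulse $w$ such that, with $K=K(a,b)$,

$$\phi(j)=h(\Phi_wK^j\Phi_vx_0)\quad\text{satisfies}\quad9\delta:=|\phi(1)-\phi(0)|>0 .$$

There are pulses $0^*,a^*,b^*$ of one common length whose maps are $\Phi_0^{-1},\Phi_a^{-1},\Phi_b^{-1}$. Indeed, for each $e\in\{0,a,b\}$ repeat the loop "$e$, then $e'$" up to a common multiple of the three loop lengths, and delete the first $e$.

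For real $\xi,\zeta$, form a block by concatenating

$$0,\qquad(1-\zeta)0^*+\zeta b^*,\qquad\xi a+\zeta b,\qquad(1-\xi)0^*+\xi a^* .$$

The block depends affinely on $(\xi,\zeta)$. For $\xi,\zeta\in\{0,1\}$ its map is $K(\xi a,\zeta b)=K^{\xi\zeta}$.

Now concatenate $v$, then $m/2$ copies of a pulse with map $K^{-1}$, then $mq$ blocks with separate parameters, and finally $w$. This is an affine family of pulses with $D=2mq$ parameters and length at most $Cmq$. For parameters in $[-2,2]^D$, these pulses, extended by zero, lie in $V_T(M)$ with $M$ independent of $m$ and $q$. Let $F$ be the output at the end of the pulse. On $X_{m,q}\times Y_{m,q}$ we have $F=\phi(\sigma)$.

Let $\Lambda\ge1$ be a Lipschitz constant of $K$. We claim that

$$|F(s)-F(\xi,\zeta)|\le Cmq\Lambda^m|s-(\xi,\zeta)|\qquad\text{for }(\xi,\zeta)\in X_{m,q}\times Y_{m,q}. \tag{6}$$

To see this, perturb the blocks one at a time, from first to last. By (2), each step moves the state at the end of that block by at most $C|s-(\xi,\zeta)|$. The remaining input is still unperturbed and acts as $\Phi_wK^j$. Here $j\le m$, because $\zeta$ contains only $m$ ones. This proves (6). It is essential that $\Lambda$ does not depend on $q$.

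Put $\rho=\delta/(Cmq\Lambda^m)$, and let $\kappa$ be given by Lemma 2. If $T$ is at least the length of our pulses, Lemmas 1 and 2 give

$$N(T,\delta,M)\ge\frac{\rho\delta}{7D^2}\,q^{\kappa m}.$$

Fix $q$ with $q^\kappa\ge2\Lambda$. The right side is then at least $c2^m/m^3$, and we can take $m\ge cT$ for every large $T$. Hence (a) fails.

Suppose that (b) holds. Then $F(s)$ depends only on $Ls$, for a linear map $L$ of rank at most $k$. Give the range of $L$ the quotient norm. The points $L(\xi,0)$ lie in its unit ball, so at most $(3/\rho)^k$ of them form a $\rho$-net for the rest. If $L(\xi,0)$ is within $\rho$ of $L(\xi',0)$, then (6) gives $|F(\xi,\zeta)-F(\xi',\zeta)|\le\delta$ for all $\zeta\in Y_{m,q}$. Thus $F$ is within $\delta$ of a matrix of rank at most $(3/\rho)^k$. This contradicts Lemma 2 when $q^\kappa\ge(2\Lambda)^k$ and $m$ is large. Hence (b) fails.

*Case 2: $\Psi(a+b)\equiv\Psi(a)\Psi(b)$ for all $a,b$ of equal length.* For $u,v$ of length $t$ we obtain

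$$y_{u+sv}(t)=h\big(\Phi_0\Psi(u)\Psi(sv)x_0\big)=h\big(\Phi_u\Phi_0^{-1}\Phi_{sv}x_0\big).$$

The derivative of $\Phi_{sv}x_0$ at $s=0$ is $z_v(t)$. If $z_v(t)=0$, the derivative of $y_u(t)$ in the direction $v$ therefore vanishes at *every* $u$. So $y_{u+v}(t)=y_u(t)$, which proves (c).

To prove (d), choose a pulse $e$ of length $\tau>0$ with $\Phi_e=\mathrm{id}$ on $\Omega$. For inputs $a$ of length $\tau$ we have $\Phi_a=\Psi(e)^{-1}\Psi(a)\equiv\Psi(a-e)$. Cut $u|_{[0,t]}$ into pieces $u^1,\dots,u^J$ of length $\tau$ and a shorter remainder $w$. Then

$$y_u(t)=h\big(\Phi_w\Psi(\tilde u)x_0\big),\qquad\tilde u=\sum_{j\le J}(u^j-e). \tag{7}$$

Let $u\in V_T(M)$. By (2), $|\Psi(a)x-x|\le C\|a\|_\infty$ for all $a$ of length $\tau$. So the state in (7) has norm at most $CT$, and $y_u$ is $CT$-Lipschitz in $t$.

Adding $v$ to $u$ replaces $\Psi(\tilde u)$ by a map equivalent to $\Psi(\sum_jv^j)\Psi(\tilde u)$, and perturbs $w$. By (2) again,

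$$|y_{u+v}(t)-y_u(t)|\le CT\|v\|_\infty .$$

By (c), $\|v\|_\infty$ may be replaced by the quotient norm modulo the kernel of $v\mapsto z_v(t)$. This quotient has dimension at most $n$. Auerbach's lemma then gives at most $n$ linear functionals $\ell_i$ of norm one such that

$$|y_u(t)-y_{u'}(t)|\le CT\max_i|\ell_i(u-u')|\qquad(u,u'\in V_T(M)).$$

After rescaling the $\ell_i$, Lemma 3.2 with $\eta=\epsilon/(CT)$ shows that $\sum_aB_a(u)y_{u_a}(t)$ is within $\epsilon/3$ of $y_u(t)$. Its cost is at most $(2T/\epsilon)^C$, and Lemma 3.1 gives (d). □

**Proof of Corollary 1.** The system is regular. It is reversible, because a pulse $v$ of length $\tau$ is undone by $-v(\tau-t)$. Moreover $z_u(t)=\sum_if_i(x_0)\int_0^tu_i$.

The substitution $u(t)\mapsto\lambda u(\lambda t)$ preserves both the integral of the input and the final output. Hence (c) implies that $y_u(t)$ is a function of $\int_0^tu$, and this in turn implies (b). For $\lambda\le1$, the same substitution gives $N(T/\lambda,\epsilon,\lambda M)\ge N(T,\epsilon,M)$. So an exponential lower bound for one $M$ yields one for every $M$. □

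## 4 Approximation to Bilinear Systems

We now drop reversibility and boundedness of the output, and consider neutral bilinear systems with drift.

**Theorem 2** *Suppose that system (3) is neutral, $M>0$ and $g\in(PTW)$.*

1. *If its Lie algebra is solvable, then $S_g(T,\epsilon,M)\le(2T/\epsilon)^C$ for $0<\epsilon<1$.*

2. *If it is minimal and its Lie algebra is not solvable, then for every sufficiently small $\epsilon>0$ there are $c,C>0$ such that, for all large $T$,*
$$e^{cT}\le N(T,\epsilon,M)\le S_g(T,\epsilon,M)\le e^{CT\log T}.$$ □

**Remark 3.** One coordinate of a steered vehicle moving at unit speed satisfies $\dot y=r_1$, where $r$ is a unit vector rotated by the inputs. In the plane the Lie algebra is solvable, and polynomial size suffices. In space, with two steering inputs, it contains $so(3)$, and exponential size is necessary. Exponential size is also necessary for a single driven spin, $\dot x=(e_3+ue_1)\times x$ with $x_0=e_3$ and $y=x_3$, however weak the drive.

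**Remark 4.** Boundedness of the output matters in Theorem 1. For $\dot x_1=u_1$, $\dot x_2=u_2\cos x_1$, the output $x_2$ has polynomial networks, by Theorem 2 applied to $(x_2,\cos x_1,\sin x_1)$. The output $\sin x_2$ needs exponential networks, by Corollary 1.

The following lemma is a standard consequence of Burnside's theorem.

**Lemma 4** *For a neutral system there is a basis of $\mathbf C^n$ in which all $A_i$ are block upper triangular, with skew-Hermitian diagonal blocks, and the family $A_0,\dots,A_p$ is irreducible on each block. The Lie algebra is solvable if and only if all blocks have size one.* □

**Proof.** Take a composition series. On a block of size $r$, the transition matrices form an irreducible semigroup, which spans all $r\times r$ matrices by Burnside's theorem. Since $|\operatorname{tr}(\Phi\Phi')|\le r$ for any two members, the semigroup is bounded. Its determinants have modulus one, so its closure is a compact group and preserves an inner product. Differentiation along constant inputs shows that the blocks of the $A_i$ are skew-Hermitian for this product. The last assertion is Lie's theorem. □

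**Proof of Theorem 2.** By Lemma 4 and variation of constants, $\|\Phi_u\|\le CT^{n-1}$ for inputs bounded by $M$ and of length at most $T$. So $y_u(t)$ is $CT^{2n}$-Lipschitz both in $t$ and in such inputs.

*The solvable case.* The matrices are triangular with imaginary diagonal, so variation of constants terminates. It writes $y_u(t)$ as a fixed finite linear combination of integrals

$$\int_{0<t_1<\dots<t_k<t}\exp\Big(i\sum_{j=0}^k\int_{t_j}^{t_{j+1}}\lambda_j(u(s))\,ds\Big)\,u_{i_1}(t_1)\cdots u_{i_k}(t_k)\,dt_1\cdots dt_k .$$

Here $k<n$, $t_0=0$, $t_{k+1}=t$, $u_0=1$, and the $\lambda_j$ are real affine functions. For $u\in V_T(M)$ the integrand is bounded and Lipschitz in $(t_1,\dots,t_k)$, uniformly in $T$.

Replace the integral by a Riemann sum of mesh $\eta$, and each factor $u_i(t_j)$ by $\sin(\eta u_i(t_j))/\eta$. The error is at most $CT^n\eta$ and the cost is at most $(2T/\eta)^C$. Lemma 3.1 proves part 1.

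*The upper bound in part 2.* Replace $u$ by the step function of mesh $\eta$ with values $\sin(\eta u_i(t_j))/\eta$. For $\eta=T^{-C}$ the output changes by at most $\epsilon/6$. The $k$-th term of the Peano-Baker series for the transition matrix has norm at most $(CT)^k/k!$. So the series can be cut at order $O(T)$ with a further error $\epsilon/6$. The result has cost $T^{O(T)}$, and Lemma 3.1 applies.

*The lower bound in part 2.* Call a pulse *small* if its maximum norm and Lipschitz constant are at most $M/5$. The matrices of small pulses have the same linear span as all transition matrices. This is because $\Phi_{sv}$ is entire in $s$ and pulses are dense in $L^1$.

By minimality there are small pulses $v_i,w_j$, $1\le i,j\le n$, for which the vectors $\Phi_{v_i}x_0$ form a basis and so do the vectors $\Phi_{w_j}^\top h$. Every entry of $\Phi_u$, in any fixed basis, is then a fixed linear combination of the $n^2$ outputs

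$$h\cdot\Phi_{w_j}\Phi_u\Phi_{v_i}x_0. \tag{8}$$

By Lemma 4 there is an irreducible block of size $r\ge2$. From now on $A_i$ and $\Phi_u$ denote the matrices on this block, so that $\Phi_u$ is unitary.

For small pulses $u,a,b$ of equal length, put

$$K(u,a,b)=\Phi_{u+a}^{-1}\Phi_{u+a+b}\Phi_{u+b}^{-1}\Phi_u .$$

Let $E$ be the space of vectors fixed by all these matrices. Prefixing a small pulse $v$ to $u$, and zeros to $a$ and $b$, replaces $K$ by $\Phi_v^{-1}K\Phi_v$. Hence $E$ is invariant under all transition matrices, and $E=0$ or $E=\mathbf C^r$.

In the second case, taking $u=0$ and exchanging $a$ and $b$ shows that $\Phi_0^{-1}\Phi_a$ and $\Phi_0^{-1}\Phi_b$ commute. Differentiating at $a=b=0$, we find that the matrices $e^{-tA_0}A_ie^{tA_0}$, for $i\ge1$ and $t\ge0$, all commute. They span an abelian ideal of codimension at most one. The Lie algebra on the block is then solvable, which contradicts irreducibility and $r\ge2$. So $E=0$, and finitely many of these matrices, $K_1,\dots,K_J$, have no common nonzero fixed vector.

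For $K_j=K(u,a,b)$, concatenate $u$, then $\nu-1$ copies of $u+\zeta b$, then $u+\xi a+\zeta b$, then $\nu-1$ copies of $u+\xi a$. For $\xi,\zeta\in[-2,2]$ this pulse has maximum norm and Lipschitz constant at most $M$. Call its matrix $W_j(\xi,\zeta)$.

Finitely many unitary matrices have simultaneous $\nu$-th powers arbitrarily close to $I$. So we can make $W_j(\xi,\zeta)$ as close as we wish to $K_j^{\xi\zeta}$ for $\xi,\zeta\in\{0,1\}$. Let $R_j$ be the average of

$$W_j(\xi,\zeta)\otimes\overline{W_j(\xi',\zeta)}\otimes W_j(\xi',\zeta')\otimes\overline{W_j(\xi,\zeta')}$$

over $\xi,\xi',\zeta,\zeta'\in\{0,1\}$. We claim that for a suitable $\nu$

$$\mu:=\|R_J\cdots R_1\|<1. \tag{9}$$

By continuity it suffices to check this when $W_j=K_j^{\xi\zeta}$. The sixteen unitary matrices in the average then include $I$ and $K_j\otimes I\otimes I\otimes I$. By strict convexity, a vector whose norm is preserved by $R_j$ is fixed by all sixteen. A vector whose norm is preserved by the product is thus fixed by every $K_j\otimes I\otimes I\otimes I$, and must be zero. This proves (9).

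Concatenate $m$ rounds of these $J$ pulses, with separate parameters. We obtain unitary matrices indexed by $\xi,\zeta\in\{0,1\}^{Jm}$. Some entry $F(\xi,\zeta)$ has mean squared modulus at least $1/r$. Let $s_1\ge s_2\ge\cdots$ be the singular values of the matrix $F$. Then

$$\sum_is_i^4=E\big[F(\xi,\zeta)\overline{F(\xi',\zeta)}F(\xi',\zeta')\overline{F(\xi,\zeta')}\big]\le\mu^m,$$

since the expectation is an entry of $(R_J\cdots R_1)^m$. If a matrix of rank $k$ is entrywise within $1/(2\sqrt r)$ of $F$, then $\sum_{i>k}s_i^2\le1/(4r)$. Consequently

$$k\mu^{m/2}\ge\frac3{4r}. \tag{10}$$

By unitarity, $F$ is $Cm$-Lipschitz on the whole parameter box. Put $\delta=1/(16\sqrt r)$ and $\rho=\delta/(Cm)$. By (8), if $\epsilon$ is small and $T\ge Cm$, the real and imaginary parts of $F$ are each within $\delta$ of a sum of $n^2N(T,\epsilon,M)$ ridge functions. Lemma 1 therefore supplies a matrix as in (10) with $k\le Cm^3N(T,\epsilon,M)$. Taking $m$ proportional to $T$ completes the proof. □

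## 5 Application to the Forced Pendulum

Consider

$$\ddot\theta+\sin\theta=u,\qquad\theta(0)=\dot\theta(0)=0,\qquad y=\sin\theta. \tag{11}$$

Here instability magnifies the fine structure of the input, and the size becomes doubly exponential.

**Theorem 3** *There is $\epsilon_0>0$ with the following property. For $M>1$, $0<\epsilon\le\epsilon_0$ and $g\in(PTW)$, there are $c,C>0$ such that system (11) satisfies*

$$ce^{T/7}\le\log N(T,\epsilon,M)\le\log S_g(T,\epsilon,M)\le CT^4e^{T/7}$$

*for all large $T$.* □

**Remark 5.** The number 7 arises as follows. A Lipschitz ripple of duration $1/d$ moves the angle by about $d^{-3}$ and leaves a quadratic trace of size $d^{-7}$. The upright position amplifies this trace by $e^T$.

**Remark 6.** Theorems 2 and 3 also separate shallow from deep networks. Realizing each step of Euler's scheme by a ReLU network computes $y_u(T)$ to fixed accuracy with polynomially many neurons for a neutral bilinear system, and with $e^{O(T)}$ neurons for (11).

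**Proof of Theorem 3.** In the Euclidean norm, the vector field of (11) has Lipschitz constant 1 in $(\theta,\dot\theta)$. So an error in the state or the forcing at time $s$ is amplified by at most $e^{t-s}$ at time $t$. We use this throughout.

*Lower bound.* Choose a smooth function $\theta_*$ that equals 0 near $t=0$ and equals $\pi$ for $t\ge\tau$. If the transition is slow enough, then $u_*=\ddot\theta_*+\sin\theta_*$ has maximum norm and Lipschitz constant strictly below $M$.

Put $\mathcal Lz=\ddot z+z\cos\theta_*$. Let $\psi$ solve $\mathcal L\psi=0$, with $\psi=e^{\tau-t}$ for $t\ge\tau$. For $w$ with zero initial data,

$$\int_0^\tau\psi\,\mathcal Lw\,dt=w(\tau)+\dot w(\tau). \tag{12}$$

Fix a closed interval $I\subset(0,\tau)$ on which $\psi\sin\theta_*$ has no zero. Fix also a smooth $v_0$, supported in $(0,\tau)$, with $\int\psi v_0=1$.

Let $m$ be even and $d=2m$, and cut $I$ into $d$ equal parts. On the $j$-th part place a rescaled copy $z_j$ of a fixed smooth bump. Choose its height so that

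$$\int\psi z_j^2\sin\theta_*\,dt=\Delta,\qquad|\Delta|=c_1d^{-7},$$

with the same $\Delta$ for all $j$. Then $|z_j^{(k)}|\le C\sqrt{c_1}\,d^{k-3}$ for $k\le3$. Consider the affine family

$$u=u_*+\sum_{j=1}^d(\xi_j+\zeta_j)\Big(\mathcal Lz_j-\tfrac12z_j^2\sin\theta_*\Big)-\frac m2\Delta v_0 .$$

For small fixed $c_1$ and large $d$, it lies in $V_T(M)$ whenever $\xi_j,\zeta_j\in[-2,2]$.

Let $(\xi,\zeta)\in X_{m,2}\times Y_{m,2}$. Put $z=\sum_j(\xi_j+\zeta_j)z_j$ and write $\theta=\theta_*+z+w$. The function $\theta_*+z$ solves (11) up to an error $O(d^{-6})$ in the forcing. Hence $w$ and $\dot w$ are $O(d^{-6})$ on $[0,\tau]$. Since $(\xi_j+\zeta_j)^2=\xi_j+\zeta_j+2\xi_j\zeta_j$, Taylor's formula gives

$$\mathcal Lw=\sum_j\xi_j\zeta_jz_j^2\sin\theta_*-\frac m2\Delta v_0+O(d^{-9})$$

on this interval. By (12), $w(\tau)+\dot w(\tau)=\Delta\sigma(\xi,\zeta)+O(d^{-9})$.

After time $\tau$ we have $\ddot w=\sin w$ and $y=-\sin w$. Thus

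$$w(\tau+s)=\tfrac12\big(\Delta\sigma+O(d^{-9})\big)e^s+O(d^{-6})+\int_0^s\sinh(s-r)\,(\sin w-w)(\tau+r)\,dr .$$

Suppose $\sigma\in\{0,1\}$. Let $\gamma$ be a small absolute constant, and define $s_1$ by $|\Delta|e^{s_1}=\gamma$. As long as $s\le s_1$ and $|w(\tau+s)|\le2|\Delta|e^s+Cd^{-6}$, the integral has modulus at most $(C_0\gamma^2+o(1))|\Delta|e^s$, with $C_0$ absolute. By continuity the bound on $w$ persists up to $s_1$. Therefore

$$y(\tau+s_1)=-\tfrac12\gamma\sigma\operatorname{sgn}\Delta+O(\gamma^3)+o(1)\qquad(d\to\infty).$$

So the outputs with $\sigma=0$ are separated from those with $\sigma=1$ by at least $\gamma/3$.

Since $\tau+s_1=7\log d+O(1)$, we can take $d\ge ce^{T/7}$ with $\tau+s_1\le T$. The output is bounded by 1 and is $Ce^T$-Lipschitz in the parameters. Lemmas 1 and 2, with $\delta=\epsilon_0=\gamma/27$, now give $N(T,\epsilon_0,M)\ge2^{\kappa m}e^{-CT}$. This is the lower bound.

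*Upper bound.* We may take $T$ to be an integer, since inputs can be continued by constants. Put $d=\lceil e^{T/7}\rceil$ and cut $[0,T]$ into cells of length $1/d$. Write $u=\bar u+v$, where $\bar u$ is the $L^2$ projection of $u$ onto polynomials of degree at most 4 on each cell. On each cell, $\bar u$ and its derivative are bounded by $C$, and $|v|\le C/d$.

Let $\ddot Z=v$, with zero initial data. Then $Z$ and $\dot Z$ vanish at the ends of every cell, and $|Z|\le Cd^{-3}$. Two integrations by parts show that $Z$ is orthogonal to quadratic polynomials on each cell.

Fix $t\le T$ and put $\delta=\epsilon/9$. Apply Lemma 3.2, with $\eta=\delta e^{-T}/C$, to the $5dT$ suitably scaled Legendre coefficients of $\bar u$. We obtain

$$\Big|y_u(t)-\sum_aB_a(u)F_a(u)\Big|\le\delta, \tag{13}$$

where $F_a(u)$ is the output at time $t$ under the forcing $\bar u_a+v$. The number and the costs of the $B_a$ are at most $\exp(CT^2d)$. It remains to approximate a single $F_a$.

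Let $\theta$ be the solution with forcing $\bar u_a+v$, and let $t_0$ be the end of a cell. Let $\vartheta$ be the solution with forcing $\bar u_a$ that has the same state as $\theta$ at $t_0$. Both have speed at most $CT$. Define $w$, with zero data at $t_0$, by

$$\ddot w+w\cos\vartheta=-Z\cos\vartheta+\tfrac12Z^2\sin\vartheta, \tag{14}$$

and put $\beta(s)=T^3d^{-6}e^{s-t_0}$.

The pair $(w,\dot w)(s)$ is the integral of the right side of (14) against a Green kernel $G(s,r)$. This kernel satisfies $|G|,|\partial_rG|\le e^{s-r}$ and $\partial_r^2G=-G\cos\vartheta$. Hence, on each cell, the third derivative in $r$ of $G(s,r)\cos\vartheta(r)$ is at most $CT^3e^{s-r}$. By the orthogonality of $Z$ and the bound on $Z^2$, the complete cells contribute $O(\beta(s))$. A final incomplete cell contributes $O(d^{-5})$ to $w$, since the first component of $G$ is $O(s-r)$ there. Thus

$$|w(s)|\le C(\beta(s)+d^{-5}),\qquad|(w,\dot w)(s)|\le C\beta(s)\ \text{ at cell ends}. \tag{15}$$

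The function $\vartheta+Z+w$ solves the equation of $\theta$ up to an error

$$O(|Zw|+w^2+|Z|^3)=O(d^{-3}\beta+\beta^2+d^{-8})$$

in the forcing. As $T^4\le Cd$, the states of $\theta$ and $\vartheta+Z+w$ at time $s$ differ by at most

$$C\big(d^{-8}e^{s-t_0}+\beta(s)^2\big). \tag{16}$$

Put $t_1=\lceil T/7+4\log T\rceil$. Below, $o(1)$ refers to $T\to\infty$ and is uniform in $a$, $u$ and $t$. If $t\le t_1$, then (15) and (16) with $t_0=0$ show that $F_a$ is constant up to $o(1)$.

Suppose $t>t_1$. With $t_0=t_1$ we have $\beta(T)\le1/T$. So deleting $v$ after time $t_1$ changes the output by $o(1)$.

Now take $t_0=0$, so that $\vartheta$ does not depend on $u$. Replace the state at time $t_1$ by $(\vartheta+w,\dot\vartheta+\dot w)(t_1)$. By (16), the output at time $t$ changes by at most $C(d^{-1}+T^{10}d^{-4})=o(1)$. We conclude that

$$F_a(u)=H(E(u))+o(1),\qquad E(u)=\frac{(w,\dot w)(t_1)}{C_1\beta(t_1)}\in[-\tfrac12,\tfrac12]^2,$$

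for a suitable constant $C_1$. Here $H(e)$ is the output at time $t$ obtained from the state $(\vartheta,\dot\vartheta)(t_1)+C_1\beta(t_1)e$ under the forcing $\bar u_a$.

The function $H$ is bounded by 1, and its Lipschitz constant is at most $C\beta(t_1)e^{T-t_1}\le CT^3d$. By Jackson's theorem it is within $\delta$, on $[-1,1]^2$, of a polynomial $P$ of degree $D\le CT^3d$. Since $|P|\le2$ there, the moduli of its coefficients sum to at most $C^{D+1}$.

By (14), $E(u)$ is an integral of $Z$ and $Z^2$ against fixed kernels bounded by $e^{CT}$. Each value $Z(s)$ is a linear functional of $u$ of norm at most $C$, and $Z$ is Lipschitz. Replace $Z$ by the step function of mesh $\eta'=e^{-C'T}$ with values $\sin(\eta'Z(s_j))/\eta'$. For large $C'$ this gives a real pair $\tilde E$ of cost $e^{CT}$ with $|E-\tilde E|\le e^{-T}$.

So $P(\tilde E)$ is within $\delta+o(1)$ of $F_a$ and has cost $e^{CTD}\le\exp(CT^4d)$. Substituting in (13) and applying Lemma 3.1 gives $\log S_g(T,\epsilon,M)\le CT^4d$. □

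## 6 Conclusion

The networks of [4] are universal on every fixed time interval, but their size over long times depends sharply on the system. Among regular reversible systems, only linear dynamics with a nonlinear output escape exponential growth. Among minimal neutral bilinear systems, the dividing line is solvability of the Lie algebra. For the frictionless pendulum the growth is doubly exponential, with rate $1/7$. The lower bounds hold for every locally bounded Borel activation and for all weights and sensors, so no training method can avoid them. They concern one hidden layer and uniform error. We have not classified nonlinear systems that are neither reversible nor of fading memory.
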